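\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Exact optimal control of the Gini coefficient\\ in a deterministic model of wealth exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent D\"uring, Pareschi and Toscani formulated the problem of reducing the Gini coefficient of a multi-agent market at a quadratic cost, and approximated it by instantaneous control. We solve the problem in closed form when exchanges are deterministic and have a constant coefficient. For finitely many agents or a continuum, and for every horizon on which the optimal cost is finite, the optimal trajectory is an explicit average of the instantaneous flow, with weights independent of the initial wealths. For $N$ agents the problem splits into $N-1$ binary problems. On an infinite horizon we find the exact worst-case ratio between the cost of the best instantaneous control and the optimal cost; it grows like $(N/96)^{1/6}$. If moreover exchanges are absent, the ratio is infinite for Pareto indices between $3/2$ and $2$, and for $N\ge4$ an averaging formula exists for no power-type cost other than the Gini coefficient and the variance.
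\end{abstract}

\noindent{\bf Keywords}: Wealth inequalities, Gini coefficient, optimal control, instantaneous control, sticky particles, subordination, Pareto tails.

\section{Introduction}

A government that wishes to reduce inequality has to decide who pays, who receives, and at what pace. The simplest rule is to choose the transfers that lower an inequality indicator most efficiently today. Such a rule ignores that today's transfers shape the society on which tomorrow's will act. It is natural to ask how a far-sighted policy differs from it, and how much is lost by not looking ahead.

Multi-agent and kinetic models of wealth exchange, such as the one in \cite{CPT}, make these questions precise. D\"uring, Pareschi and Toscani \cite{DPT} added a control to the exchange dynamics, and measured inequality by the mean of $|w_j-w_k|^m$ over all pairs of agents. The choice $m=2$ gives the variance, and $m=1$ gives the Gini coefficient. They regarded the full control problem as too expensive for large populations and, following \cite{AHP}, replaced it with an instantaneous control, which optimizes over one time step. For $m=1$ even this control was made explicit only for two agents.

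Control problems of this type are solved by Riccati equations when the dynamics is linear and the cost quadratic \cite{HPS}. In other cases, instantaneous and predictive strategies have been compared numerically with the optimum \cite{ACFK}, or assessed through performance and moment bounds \cite{HZ,AHKS}. Redistribution has also been studied recently as the design of a Fokker--Planck drift \cite{Fro}. We know of no exact solution of the problem of \cite{DPT} for the Gini cost, which is neither smooth nor strictly convex.

In this paper we ask whether the optimal policy can be recovered from the instantaneous one. For the Gini cost and deterministic exchanges with a constant coefficient, it can. More precisely, let $S(s)$ be the vector of wealths at time $s$ under the instantaneous control of unit gain, in the absence of exchanges, and let $\nu$ be the penalization of the control. In the simplest case, with no exchanges and an infinite horizon, the optimal wealths are
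\be\label{intro}
w^*(t)=\int_0^1 S\Big(\frac{t^2}{2\nu z^2}\Big)\,dz .
\ee
Both sides depend nonlinearly on the initial wealths, but the weights depend neither on these wealths nor on the number of agents. Theorem~\ref{main} gives the formula for every exchange coefficient and every horizon. It allows us to compute exactly, for each $N$ and on an infinite horizon, the largest possible loss caused by instantaneous control (Theorem~\ref{price}). We also determine, in the setting of \eqref{intro}, all $m$ and $N$ for which an averaging formula exists (Theorem~\ref{rigid}).

The flow $S$ is a known object. It is a sticky particle dynamics \cite{BG,NS,BCDP}, and it is also the regularization path of one-dimensional convex clustering \cite{HJBV,RM}. The orthogonality of its velocity increments, the associated spectral measure and the idea of filtering belong to the nonlinear spectral theory of \cite{BGMEC,BBCN}, where gradient flows are shown to solve static regularization problems. Lemmas~\ref{flow} and~\ref{iso} are versions of these facts, proved here for integrable data. Our contribution is that the same decomposition solves the dynamic control problem.

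Without exchanges and on an infinite horizon, the optimality system is the second order equation by which Barbu and Brezis defined the square root of a monotone operator \cite{Bar,Bre}. For linear operators this equation is solved by Bochner's subordination formula \cite{Boc}, which is \eqref{intro} with a standard Gaussian variable in place of the uniform variable $z$. For the Gini cost it is a repulsive pressureless Euler--Poisson system. Biglin et al.\ \cite{Big} recently proved, for finitely many particles, existence and uniqueness of energy-conserving sticky solutions of that system which collapse to a point at rest. The trajectories \eqref{intro} are of this kind.

The paper is arranged as follows. Section~2 describes the model and solves the control problem. Section~3 compares the optimal cost with that of instantaneous control. Section~4 treats the exponents $m>1$, and Section~5 works out two examples.

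\section{Optimal control of the Gini coefficient}

\subsection{The controlled model}

In \cite{DPT} the wealths of $N$ agents obey
\be\label{micro}
\dot w_i=\frac1N\sum_{j=1}^N a_{ij}(w_j-w_i)+u_i,\qquad w_i(0)=w_{i,0}\ge0,
\ee
and the controls minimize
\be\label{cost}
J(u)=\int_0^T\Big(G_m(w)+\frac\nu2\|u\|^2\Big)dt,\qquad
G_m(w)=\frac1{2N^2}\sum_{j,k=1}^N|w_j-w_k|^m,
\ee
where $\|u\|^2=N^{-1}\sum_ju_j^2$ and $\nu>0$. Except in Remark~\ref{net} we take $a_{ij}=a\ge0$, as in the deterministic part of the trades of \cite{CPT}. Until Section~4 we take $m=1$ and write $G=G_1$. This is the Gini coefficient multiplied by the mean wealth.

To treat finite and infinite populations together, we label the agents by $p\in(0,1)$ in order of initial wealth. Thus $w_0\in L^1(0,1)$ is nonnegative and nondecreasing. A system of $N$ agents corresponds to functions that are constant on the cells $((i-1)/N,i/N)$. We write $\langle x,y\rangle=\int_0^1xy\,dp$, $\|x\|^2=\langle x,x\rangle$ and $\bar x=\langle x,1\rangle$. The model becomes
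\be\label{dyn}
\partial_tw=a(\bar w-w)+u,\qquad G(w)=\frac12\int_0^1\!\!\int_0^1|w(p)-w(p')|\,dp\,dp' .
\ee
All controls $u\in L^2((0,T)\times(0,1))$ are admissible, and $0<T\le\infty$. We impose neither a balanced budget nor positivity of wealth, since the optimum will satisfy both. The triangle inequality gives, for every constant $C$,
\be\label{L1}
\tfrac12\|x-\bar x\|_{L^1}\le G(x)\le\|x-C\|_{L^1}.
\ee
The symbols $\wedge$ and $\vee$ denote minimum and maximum. Formulas containing $a$ are understood as limits when $a=0$.

\subsection{The instantaneous flow}

Let $W(p)=\int_0^pw_0$, which is the Lorenz curve multiplied by $\bar w_0$. For $s\ge0$ put
\[
\Phi_s(p)=W(p)+s\,p(1-p),
\]
let $\Psi_s$ be the greatest convex minorant of $\Phi_s$ on $[0,1]$, and define
\[
S(s)=\partial_p\Psi_s .
\]
We call the components of the open set $\{\Psi_s<\Phi_s\}\subset(0,1)$ the \emph{classes at level $s$}. The function $\Psi_s$ is affine on each class, so all members of a class have the same wealth in $S(s)$. Set
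\[
\rho_s(p)=\begin{cases}p_1+p_2-1&\text{if $p$ lies in the class $(p_1,p_2)$,}\\ 2p-1&\text{if $p$ lies in no class,}\end{cases}
\qquad g(s)=\|\rho_s\|^2 .
\]
Since $W$ is convex, $S(0)=w_0$ and $\rho_0(p)=2p-1$. The function $\rho_s$ is obtained by averaging $\rho_0$ over each class. Finally let
\be\label{sstar}
s_*=\sup_{0<p<1}\frac{p\bar w_0-W(p)}{p(1-p)}
=\sup_{0<p<1}\Big(\frac1{1-p}\int_p^1w_0-\frac1p\int_0^pw_0\Big)\in[0,\infty].
\ee

\begin{lemma}\label{flow}
\begin{itemize}
\item[(a)] If $s\le s'$, each class at level $s$ is contained in a class at level $s'$. Each $\rho_s$ is nondecreasing, has mean zero and satisfies $|\rho_s|\le1$. Moreover $\langle\rho_s,\rho_{s'}\rangle=g(s\vee s')$, and $g$ is nonincreasing.
\item[(b)] $G(x)\ge\langle\rho_s,x\rangle$ for all $x\in L^1$. Equality holds if $x$ is nondecreasing and constant on each class at level $s$.
\item[(c)] $\int_0^\infty\|\rho_z\|_{L^1}dz\le2\int_0^\infty g\,dz<\infty$, and
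\be\label{Sint}
S(s)=\bar w_0+\int_s^\infty\rho_z\,dz\ \ge0 .
\ee
\item[(d)] $g(s)>0$ for $s<s_*$, and $g(s)=0$ for $s>s_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\Psi_{s'}-(s'-s)p(1-p)$ is a convex minorant of $\Phi_s$. Hence $\Phi_s-\Psi_s\le\Phi_{s'}-\Psi_{s'}$, and the classes are nested. Averaging over the classes therefore defines a decreasing family of orthogonal projections, which gives the other claims. In particular $\|\rho_s-\rho_{s'}\|^2=g(s)-g(s')$, so $s\mapsto\rho_s$ is continuous in $L^2$ outside a countable set.

(b) Let $D$ be the set of pairs $(p,p')$ that do not lie in a common class. Then $\rho_s(p)=\int1_D(p,p')\,{\rm sgn}(p-p')\,dp'$, so
\[
\langle\rho_s,x\rangle=\frac12\iint_D{\rm sgn}(p-p')\,\big(x(p)-x(p')\big)\,dp\,dp' .
\]
Both assertions follow.

(c) The number $\Psi_s(p)$ is the minimum of $\int\Phi_s\,d\pi$ over probability measures $\pi$ on $[0,1]$ with barycentre $p$. It is therefore concave and Lipschitz in $s$. If $p$ lies in a class, the minimum is attained by a measure carried by the endpoints of the class; otherwise it is attained by $\delta_p$. In both cases $\int p'(1-p')\,\pi(dp')=-\int_0^p\rho_s$, so this number is a supergradient of $s\mapsto\Psi_s(p)$. Integrating in $s$ and differentiating in $p$ gives
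\[
S(s)=w_0-\int_0^s\rho_z\,dz .
\]
Pairing with $\rho_0$, we get $\int_0^sg=G(w_0)-G(S(s))\le G(w_0)$. By \eqref{L1}, $\|\rho_z\|_{L^1}\le2G(\rho_z)=2g(z)$. Thus $S(s)$ converges in $L^1$ as $s\to\infty$.

Given $\ve>0$, we have $\Phi_s(p)\ge p\bar w_0-\ve$ on $[0,1]$ for large $s$, and then $p\bar w_0-\ve\le\Psi_s(p)\le p\bar w_0$. Hence the limit of $S(s)$ is $\bar w_0$. Finally $S(s)\ge0$, because $\Psi_s$ is convex and nonnegative and vanishes at $0$.

(d) If $s>s_*$, then $\Phi_s(p)>p\bar w_0=\Psi_s(p)$ on $(0,1)$, so $(0,1)$ is a class and $\rho_s=0$. If $s<s_*$, then $\Phi_s(p)-p\bar w_0$ has a negative minimum at an interior point $p$. This point lies in no class, so $\int_0^p\rho_s=p^2-p\ne0$.
\end{proof}

The instantaneous control of \cite{DPT} minimizes the cost over one step $\Delta t$, with a penalization proportional to $\Delta t$. Its optimality condition is $u^n\in-c\,\partial G(w^{n+1})$, where $\partial G$ is the subdifferential and the gain $c>0$ is a free parameter. We work with the continuous-time version $u\in-c\,\partial G(w)$. Since $\partial G$ is monotone, this feedback determines at most one trajectory. Lemma~\ref{flow}(b) shows that $\rho_s\in\partial G(S(s))$, and by \eqref{Sint} the trajectory is
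\be\label{inst}
w^c(t)=\bar w_0+e^{-at}\big(S(\chi(t))-\bar w_0\big),\qquad u^c(t)=-c\,\rho_{\chi(t)},\qquad \chi(t)=c\,\frac{e^{at}-1}{a}.
\ee
For $a=0$ and $c=1$ this is $S$ itself, which we call the \emph{instantaneous flow}.

\subsection{Solution of the control problem}

The optimal policy forms the same classes as the instantaneous flow, on a different clock. For $t\ge0$ and $0<z<1$ define
\[
\theta(t)=\frac{\cosh at-1}{\nu a^2},\qquad
\tau_t(z)=\frac1{2a}\log\Big(1+\frac{e^{2at}-1}{z}\Big).
\]
For $a=0$ these are $\theta(t)=t^2/(2\nu)$ and $\tau_t(z)=t/z$.

\begin{theorem}\label{main}
Let $a\ge0$, $\nu>0$, $0<T\le\infty$, and let $w_0\in L^1(0,1)$ be nonnegative and nondecreasing. If $a=0$ and $T=\infty$, assume also that $\int_0^1w_0^{3/2}<\infty$. The unique optimal control for \eqref{dyn} is
\be\label{ustar}
u^*(t)=-\frac1\nu\int_t^Te^{-a(\tau-t)}\rho_{\theta(\tau)}\,d\tau ,
\ee
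and the optimal wealths are
\be\label{wstar}
w^*(t)=(1-e^{-at})\,\bar w_0+e^{-at}\int_0^1S\big(\theta(\tau_t(z)\wedge T)\big)\,dz .
\ee
\end{theorem}

\begin{proof}
We have $\theta'(\tau)=\sinh(a\tau)/(\nu a)\ge\tau/\nu$. By Lemma~\ref{flow}(c), the integral \eqref{ustar} therefore converges absolutely in $L^1$, also for $T=\infty$.

\emph{The trajectory.} Let $w^*$ be the solution of \eqref{dyn} with control $u^*$. Since $u^*$ has mean zero,
\[
w^*(t)-\bar w_0=e^{-at}\int_0^\infty\rho_s\,ds+\int_0^te^{-a(t-t')}u^*(t')\,dt' .
\]
Insert \eqref{ustar} and exchange the integrals, using
\[
\int_0^{t\wedge\tau}e^{-a(t+\tau-2t')}dt'=e^{-a(t\vee\tau)}\,\frac{\sinh a(t\wedge\tau)}a .
\]
The substitution $s=\theta(\tau)$ then gives
\be\label{kernel}
w^*(t)-\bar w_0=\int_0^\infty K(t,s)\rho_s\,ds,\qquad
K(t,\theta(\tau))=\begin{cases}0,&\tau<t,\\[1mm] \dfrac{\sinh a(\tau-t)}{\sinh a\tau},&t<\tau<T,\\[3mm] e^{-at},&\tau>T.\end{cases}
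\ee
For $t<\tau<T$ we have $e^{at}K=1-(e^{2at}-1)/(e^{2a\tau}-1)$. So in all three cases $e^{at}K(t,s)$ is the measure of $\{z\in(0,1):\theta(\tau_t(z)\wedge T)\le s\}$. Formula \eqref{wstar} now follows from \eqref{Sint}.

The kernel $K(t,s)$ is nonnegative and vanishes for $s<\theta(t)$. By Lemma~\ref{flow}(a), $w^*(t)$ is thus nondecreasing and constant on the classes at level $\theta(t)$. Lemma~\ref{flow}(b) yields
\be\label{sub}
G(x)-G(w^*(t))\ge\langle\rho_{\theta(t)},x-w^*(t)\rangle\qquad\text{for all }x\in L^1 .
\ee

\emph{Finite horizon.} Let $T<\infty$, and let $u$ be any control, with trajectory $w$. Up to a term independent of $p$,
\[
w(t)-w^*(t)=\int_0^te^{-a(t-t')}(u-u^*)(t')\,dt' .
\]
Since $\rho_{\theta(t)}$ has mean zero, Fubini's theorem and \eqref{ustar} give
\[
\int_0^T\langle\rho_{\theta(t)},w-w^*\rangle\,dt=-\nu\int_0^T\langle u^*,u-u^*\rangle\,dt .
\]
Together with \eqref{sub} this implies
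\be\label{gap}
J(u)\ge J(u^*)+\frac\nu2\int_0^T\|u-u^*\|^2dt ,
\ee
which proves optimality and uniqueness.

\emph{Infinite horizon.} As $T\to\infty$, the functions \eqref{ustar} and \eqref{kernel} converge in $L^1(0,1)$, for each $t$, to their values at $T=\infty$. Under this convergence $G$ is continuous and the $L^2$ norm is lower semicontinuous. Fatou's lemma therefore extends \eqref{gap} to $T=\infty$.

It remains to exhibit one control of finite cost. If $a>0$, the control $u=0$ costs $G(w_0)/a$. If $a=0$, put $x_0=w_0-\bar w_0$ and steer the agents along $w(t)=\bar w_0+{\rm sgn}(x_0)(\sqrt{|x_0|}-t)_+^2$. By \eqref{L1} the cost is at most a constant times $\int|x_0|^{3/2}$.
\end{proof}

Several properties of the optimal policy can be read from these formulas. The budget is balanced, wealths stay nonnegative, and no agent overtakes another. By \eqref{kernel}, two agents have the same wealth at time $t$ exactly when they have the same wealth in $S(\theta(t))$, and in that case they receive the same control. Hence the net tax $-u^*(t)$ is a nondecreasing function of current wealth.

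Moreover $G(w^*(t))=\int K(t,s)g(s)\,ds$. By Lemma~\ref{flow}(d), complete equality holds at a time $t\le T$ if and only if
\[
t\ge t_*:=\frac1a\,{\rm arccosh}\,(1+\nu a^2s_*) .
\]
This time does not depend on the horizon. For $T\ge t_*$ the control \eqref{ustar} is the one for the infinite horizon, so a planner gains nothing by looking beyond $t_*$.

\subsection{Reduction to binary interactions}

For $s=\theta(\tau)$ put
\[
y(t,s)=\theta\big((\tau\wedge T-t)_+\big)+e^{-at}\big(s-\theta(T)\big)_+,\qquad
v(t,s)=b\big((\tau\wedge T-t)_+\big),
\]
where $b(\tau)=(1-e^{-a\tau})/(\nu a)$. Both functions vanish at $s=0$, and $\partial_sy=K$. Thus \eqref{kernel} and \eqref{ustar} read
\be\label{filter}
w^*(t)=\bar w_0+\int_0^\infty\partial_sy(t,s)\,\rho_s\,ds,\qquad u^*(t)=-\int_0^\infty\partial_sv(t,s)\,\rho_s\,ds .
\ee

Now consider $N$ agents. For $s>0$ the function $\Phi_s$ is strictly concave on each cell, so the classes partition the agents into groups of consecutive ranks. In particular $u^*$ is constant on cells, and it solves the original problem \eqref{micro}--\eqref{cost}.

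As $s$ grows the groups merge. Start from single agents, and list simultaneous mergers as successive binary ones; initial ties merge at $s=0$. There are then $N-1$ mergers. The $\ell$th joins a group $A_\ell$ to the next richer group $B_\ell$ at some level $s_\ell$. On each class, $S(s)$ equals the average of $w_0-s\rho_0$, and $S$ is continuous in $s$. Writing $|A|$ for the population share of $A$, we find
\be\label{merge}
s_\ell=\frac{\text{mean of $w_0$ on }B_\ell-\text{mean of $w_0$ on }A_\ell}{|A_\ell|+|B_\ell|}.
\ee
At this merger $\rho_s$ decreases by
\[
h_\ell=|A_\ell|\,1_{B_\ell}-|B_\ell|\,1_{A_\ell},\qquad\|h_\ell\|^2=|A_\ell||B_\ell|(|A_\ell|+|B_\ell|).
\]
The vectors $h_\ell$ are orthogonal, and $\rho_s=\sum_{s_\ell>s}h_\ell$ for all but finitely many $s$. Substitution in \eqref{filter} gives the following result.

\begin{corollary}\label{tree}
For $N$ agents, $m=1$ and $a_{ij}=a$, the solution of \eqref{micro}--\eqref{cost} is
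\[
w^*(t)=\bar w_0+\sum_{\ell=1}^{N-1}y(t,s_\ell)\,h_\ell,\qquad u^*(t)=-\sum_{\ell=1}^{N-1}v(t,s_\ell)\,h_\ell .
\]
\end{corollary}

Taking $N=2$ shows that $y(t,s)$ is the optimal wealth gap between two agents whose initial gap is $s$. The $N$-agent problem thus consists of $N-1$ independent binary problems, in which the two partners are groups of agents. The groups do not depend on $a$, $\nu$ or $T$. They are found by repeatedly merging the adjacent pair for which \eqref{merge} is smallest. As in \cite{HJBV}, this takes $O(N\log N)$ operations.

\section{The cost of instantaneous control}

\subsection{Cost formulas}

Let $M$ be the finite measure on $(0,\infty)$ such that $M((s,\infty))=g(s)$ for almost every $s$. For $N$ agents, $M=\sum_{s_\ell>0}\|h_\ell\|^2\delta_{s_\ell}$.

\begin{lemma}\label{iso}
Let $f$ be nondecreasing and Lipschitz on $[0,\infty)$ with $f(0)=0$, and let $x=\int_0^\infty f'(s)\rho_s\,ds$. Then $G(x)=\int f\,dM$ and $\|x\|^2=\int f^2\,dM\in[0,\infty]$.
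\end{lemma}

\begin{proof}
Since $x$ is nondecreasing, $G(x)=\langle\rho_0,x\rangle=\int f'g\,ds=\int f\,dM$. The functions $x_n=\int_0^nf'\rho_s\,ds$ are bounded and converge to $x$ in $L^1$. Lemma~\ref{flow}(a) gives $\|x_n\|^2=\int f(s\wedge n)^2\,dM$ and $\langle x_n,x-x_n\rangle\ge0$. Hence $\|x\|\ge\|x_n\|$, while $\|x\|\le\liminf\|x_n\|$ by Fatou's lemma.
\end{proof}

We apply the lemma to \eqref{filter} for each $t>0$. The optimal cost $J^*$ is then $\int V\,dM$, where $V(s)=\int_0^T(y+\nu v^2/2)\,dt$. For $\tau\le T$ we have $V(\theta(\tau))=\int_0^\tau(\theta+\nu b^2/2)$, and a direct computation gives $\theta+\nu b^2/2=\nu b\,\theta'$. For $s>\theta(T)$ we have $V'(s)=\int_0^Te^{-at}dt$. Therefore
\be\label{value}
J^*=\int V\,dM=\int_0^\infty q(s)g(s)\,ds,\qquad
q(\theta(\tau)):=V'(\theta(\tau))=\frac{1-e^{-a(\tau\wedge T)}}a .
\ee

For $T=\infty$, eliminating $\tau$ gives
\be\label{hjb}
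s=as\,q(s)+\frac{q(s)^2}{2\nu}.
\ee
On this horizon the cost of the instantaneous control is also explicit. By \eqref{inst}, $G(w^c(t))=e^{-at}\int_{\chi(t)}^\infty g$ and $\|u^c(t)\|^2=c^2g(\chi(t))$. Integration in time yields
\be\label{Jc}
J(u^c)=\int_0^\infty\frac{s+\nu c^2/2}{c+as}\,g(s)\,ds .
\ee

\begin{remark}\label{net}
Formula \eqref{value} gives bounds for other exchange networks. Let $a_{ij}=a_{ji}\in[a_-,a_+]$ with $a_->0$, and write $J^*(a)$ for \eqref{value}. Then the optimal cost of \eqref{micro}--\eqref{cost} lies between $J^*(a_+)$ and $J^*(a_-)$, and these bounds differ by a factor of at most $a_+/a_-$.

Indeed, write \eqref{micro} as $\dot w=-Lw+u$, and let $L_\pm$ be the matrices for the constant coefficients $a_\pm$. They commute with $L$. The matrices $e^{-t(L-L_-)}$ and $e^{-t(L_+-L)}$ are doubly stochastic, so they increase neither $G$ nor $\|\cdot\|$. The first maps controlled pairs $(w,u)$ for $L_-$ to pairs for $L$, and the second maps pairs for $L$ to pairs for $L_+$. This proves the bounds. Finally $a\,q(s)$ is nondecreasing in $a$, because $\cosh a\tau=1+\nu a^2s$.
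\end{remark}

\subsection{The worst case for $N$ agents}

For $m=2$ and $T=\infty$, the optimal and the instantaneous feedbacks are both constant multiples of $\bar w-w$. A suitable gain then makes instantaneous control exactly optimal. For the Gini cost a loss remains, even if the gain is chosen with full knowledge of the initial wealths. For $\omega\ge0$ define
\be\label{F}
F(\omega)=\max_{0\le\xi\le1}\frac{(1+\omega\xi^2)(1+\omega\xi^4)}{(1+\omega\xi^3)^2}
=1+\max_{0\le\xi\le1}\frac{\omega\xi^2(1-\xi)^2}{(1+\omega\xi^3)^2}.
\ee

\begin{theorem}\label{price}
Let $T=\infty$, $a\ge0$, $\nu>0$ and $N\ge2$. With the supremum taken over all nonconstant initial wealths of $N$ agents,
\[
\sup_{w_0}\ \inf_{c>0}\frac{J(u^c)}{J^*}=\Pi_N:=\sqrt{\frac98\,F\Big(\frac{N-2}3\Big)} .
\]
One has $\Pi_2=3/(2\sqrt2)$, and $\Pi_N\sim(N/96)^{1/6}$ as $N\to\infty$. For $a=0$ the supremum is attained by $N-1$ equally spaced wealths together with one richer agent.
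\end{theorem}

The proof uses a moment inequality.

\begin{lemma}\label{mom}
Let $\Lambda\neq0$ be a finite measure on $(0,1]$ with $\Lambda((0,1))\le\omega\Lambda(\{1\})$, and let $I_j=\int Y^j\,\Lambda(dY)$. Then $I_2I_4\le F(\omega)I_3^2$.
\end{lemma}

\begin{proof}
The last quotient in \eqref{F} equals $\frac d{(1+d)^2}\frac{(1-\xi)^2}\xi$, where $d=\omega\xi^3$. Increasing $\omega$ at fixed $d$ decreases $\xi$, so $F$ is nondecreasing.

The claim is trivial if $\Lambda((0,1))=0$. Otherwise let $\eta$ be the mass and $\xi\in(0,1)$ the barycentre of the measure $Y^2(1-Y)\Lambda(dY)$. Put
\[
\lambda_0=\frac\eta{\xi^2(1-\xi)},\qquad\lambda_1=I_2-\lambda_0\xi^2 .
\]
The measure $\lambda_0\delta_\xi+\lambda_1\delta_1$ has the same values of $I_2$, $I_2-I_3$ and $I_3-I_4$ as $\Lambda$. Jensen's inequality for the convex functions $1/(Y^2(1-Y))$ and $1/(1-Y)$ gives
\[
\Lambda((0,1))\ge\lambda_0,\qquad\int_{(0,1)}Y^2\,d\Lambda\ge\lambda_0\xi^2 .
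\]
The second inequality says that $\lambda_1\ge\Lambda(\{1\})$. Hence $I_2I_4/I_3^2\le F(\lambda_0/\lambda_1)\le F(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{price}]
\emph{Upper bound.} Since $\nu c/2+q^2/(2\nu c)\ge q$, identity \eqref{hjb} gives
\[
(c+as)\Big(\frac{\nu c}2+\frac{q^2}{2\nu c}\Big)\ge\frac{\nu c^2}2+\frac{q^2}{2\nu}+asq=\frac{\nu c^2}2+s .
\]
Inserting this in \eqref{Jc} and optimizing in $c$, we obtain
\be\label{up1}
\inf_cJ(u^c)^2\le\int_0^\infty g\,ds\int_0^\infty q^2g\,ds=\int s\,dM\ \int\Big(\int_0^sq^2\Big)dM .
\ee

The function $q$ is increasing, and $q(s)^2/s=2\nu(1-aq(s))$ is nonincreasing. Fix $s$, and choose $\varphi(z)=C\sqrt z$ with $\int_0^s\varphi=V(s)$. There is $z_0\in(0,s)$ such that $\varphi\le q$ on $(0,z_0)$ and $\varphi\ge q$ on $(z_0,s)$. Since $\varphi+q$ is increasing,
\[
\int_0^s(\varphi^2-q^2)=\int_0^s(\varphi-q)\big(\varphi+q-\varphi(z_0)-q(z_0)\big)\ge0 .
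\]
Thus $\int_0^sq^2\le9V(s)^2/(8s)$, and \eqref{up1} and \eqref{value} give
\be\label{up2}
\inf_c\Big(\frac{J(u^c)}{J^*}\Big)^2\le\frac98\,\frac{\int s\,dM\int V^2s^{-1}\,dM}{\big(\int V\,dM\big)^2}.
\ee

The measure $M$ is carried by $(0,s_*]$. Its mass is at most $(N^2-1)/(3N^2)$, the squared norm of the vector $\rho^N$ with entries $(2i-1-N)/N$. The last merger takes place at $s_*$ and involves all agents, so $M(\{s_*\})\ge(N-1)/N^2$. Consequently
\[
M((0,s_*))\le\omega M(\{s_*\}),\qquad\omega=\frac{N-2}3 .
\]
By the monotonicity properties of $q$, the function $V(s)/s$ is increasing and $s^3/V(s)^2$ is nondecreasing. Let $\Lambda$ be the image of $s^3V(s)^{-2}M(ds)$ under $s\mapsto s_*V(s)/(sV(s_*))$. Then $\Lambda$ satisfies the hypothesis of Lemma~\ref{mom}, and the right side of \eqref{up2} is $\frac98I_2I_4/I_3^2$. This proves the upper bound.

\emph{Sharpness.} Let $h$ be the vector associated with the merger of the $N-1$ poorest agents with the richest one. Let $\xi\in(0,1)$ be a maximizer in \eqref{F}, and for small $\ve>0$ take
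\[
w_0=1+\ve\big(\xi^2\rho^N+(1-\xi^2)h\big).
\]
The $N-1$ poorest agents are equally spaced and merge at level $\ve\xi^2$. The richest joins them at level $\ve$. Hence $M=\|h\|^2(\omega\delta_{\ve\xi^2}+\delta_\ve)$. For $a=0$ we have $q(s)=\sqrt{2\nu s}$, and \eqref{value} and \eqref{Jc} become
\be\label{azero}
J^*=\frac{2\sqrt{2\nu}}3\int s^{3/2}dM,\qquad\inf_cJ(u^c)=\Big(\nu\int s\,dM\int s^2dM\Big)^{1/2}.
\ee
Both quantities are multiples of $\ve^{3/2}$, and their ratio is $\Pi_N$.

For $a>0$ we have $q(s)\le\sqrt{2\nu s}$, so $J^*$ is at most its value in \eqref{azero}. With $c'=c+a\ve$ we also have, for $s\le\ve$,
\[
\frac{s+\nu c^2/2}{c+as}\ge\frac s{c'}+\frac{\nu c'}2-\nu a\ve .
\]
So $\inf_cJ(u^c)$ is at least its value in \eqref{azero} minus $\nu a\ve G(w_0)$, and this correction is $O(\ve^2)$. The ratio therefore tends to $\Pi_N$ as $\ve\to0$.

\emph{Asymptotics.} With $d=\omega\xi^3$, the last quotient in \eqref{F} is $\omega^{1/3}d^{2/3}(1+d)^{-2}(1-\xi)^2$. The factor $d^{2/3}(1+d)^{-2}$ has its maximum $2^{4/3}/9$ at $d=1/2$, and the corresponding $\xi$ tends to $0$ as $\omega\to\infty$. Hence $\frac98F(\omega)\sim(\omega/32)^{1/3}$.
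\end{proof}

\subsection{Cost and Pareto tails}

The worst configuration contains one agent who is far richer than the others. In a continuum, a heavy tail has a similar effect.

\begin{proposition}\label{tails}
Let $a=0$ and $T=\infty$. A control of finite cost exists if and only if $\int_0^1w_0^{3/2}<\infty$. If $\int_0^1w_0^2=\infty$, every bounded control has infinite cost.
\end{proposition}

\begin{proof}
Sufficiency was shown in the proof of Theorem~\ref{main}. Let $u$ have finite cost, and put $x=w-\bar w$. Then $\|\partial_tx\|\le\|u\|$, and \eqref{L1} gives
\[
J(u)\ge\frac12\int_0^1\!\!\int_0^\infty\big(|x|+\nu|\partial_tx|^2\big)\,dt\,dp
\ge\int_0^1\!\!\int_0^\infty\sqrt{\nu|x|}\,|\partial_tx|\,dt\,dp .
\]
For almost every $p$ the function $|x(\cdot,p)|$ is integrable, so its lower limit at infinity is zero. Hence $J(u)\ge\frac23\sqrt\nu\int|x(0)|^{3/2}dp$. If moreover $|u|\le C$, then $|x(t)|\ge(|x(0)|-2Ct)_+$, and so $J(u)\ge\|x(0)\|^2/(8C)$.
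\end{proof}

The instantaneous control is bounded by $c$. By \eqref{ustar}, a model predictive control with a fixed finite window $T'$ is bounded by $T'/\nu$. So if $a=0$, $T=\infty$, and the initial distribution has Pareto index strictly between $3/2$ and $2$, all these strategies have infinite cost, while the optimal cost is finite.

\section{Other cost functionals}

We now ask whether a formula like \eqref{intro} holds for the other exponents in \eqref{cost}. In this section there are $N$ agents, $a=0$ and $T=\infty$. The instantaneous flow $S_m$ is the gradient flow of $G_m$ started at $w_0$. We say that \emph{averaging holds} if there are probability measures $\pi_t$ on $[0,\infty)$, independent of $w_0$, such that the optimal trajectory satisfies
\be\label{avg}
w^*(t)=\int S_m(s)\,\pi_t(ds)\qquad\text{for all $w_0$ and all }t>0 .
\ee

\begin{theorem}\label{rigid}
Let $a=0$, $T=\infty$, $m\ge1$ and $N\ge2$. Averaging holds if and only if $m\in\{1,2\}$, or $N=2$, or $(N,m)=(3,4)$.
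\end{theorem}

\begin{proof}
After rescaling time and subtracting the mean, we may take $\nu=1$ and let $w_0$ range over all vectors of mean zero. The case $m=1$ is Theorem~\ref{main}. For $m>1$ the functional $G_m$ is convex and $C^1$, with
\[
(\nabla G_m(w))_i=\frac mN\sum_j|w_i-w_j|^{m-2}(w_i-w_j).
\]
The cost $J$ is strictly convex, coercive and lower semicontinuous, so it has a unique minimizer. This control has mean zero, and its trajectory solves
\be\label{EL}
\ddot w=\nabla G_m(w).
\ee
The trajectory tends to zero, because it is uniformly continuous and $G_m(w)$ is integrable. The squared distance between two solutions of \eqref{EL} is convex in $t$, so $w^*$ is the only bounded solution starting at $w_0$.

For $m=2$ we get $S_2(s)=e^{-2s}w_0$ and $w^*(t)=e^{-\sqrt2t}w_0$, and averaging holds. From now on $m\notin\{1,2\}$.

\emph{Step 1: self-similar solutions.} Call $e\neq0$ a \emph{profile} if $\nabla G_m(e)=\lambda e$ with $\lambda>0$. Positive multiples of a profile are profiles, and they realize every $\lambda>0$. For $w_0=e$ we have
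\[
S_m(s)=\alpha(\lambda s)\,e,\qquad w^*(t)=\beta(\sqrt\lambda\,t)\,e,
\]
where $\alpha'=-\alpha^{m-1}$, $\beta'=-\sqrt{2/m}\,\beta^{m/2}$ and $\alpha(0)=\beta(0)=1$. With $k=1/|m-2|$ and $t_0=k\sqrt{2m}$,
\[
\begin{array}{lll}
\alpha(s)=(1-s/k)_+^k,&\beta(t)=(1-t/t_0)_+^{2k}&\text{if }m<2,\\[1mm]
\alpha(s)=(1+s/k)^{-k},&\beta(t)=(1+t/t_0)^{-2k}&\text{if }m>2.
\end{array}
\]

For $\kappa,\mu>0$ consider the identity
\be\label{id}
\int\alpha(\lambda s)^\kappa\,\pi_t(ds)=\beta(\sqrt\lambda\,t)^\mu\qquad\text{for all }\lambda>0 .
\ee
Multiply by $\lambda^{\zeta-1}$, with $\zeta>0$ small, and integrate in $\lambda$. By Euler's beta integral, the duplication formula and the injectivity of the Mellin transform, \eqref{id} is equivalent to
\be\label{mellin}
\int\Big(\frac{t^2}{2mks}\Big)^\zeta\pi_t(ds)=C\,\Gamma(\zeta+\tfrac12)\times
\begin{cases}
\dfrac{\Gamma(k\kappa+1+\zeta)}{\Gamma(k\mu+\frac12+\zeta)\,\Gamma(k\mu+1+\zeta)},&m<2,\\[4mm]
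\dfrac{\Gamma(k\mu-\zeta)\,\Gamma(k\mu+\frac12-\zeta)}{\Gamma(k\kappa-\zeta)},&m>2,
\end{cases}
\ee
for all small $\zeta>0$. Here $C$ makes the right side equal to $1$ at $\zeta=0$.

For $\kappa=\mu=1$ the right side is the $\zeta$th moment of a random variable $X$. Its law is beta with parameters $(\frac12,k)$ if $m<2$, and beta prime with parameters $(\frac12,k+\frac12)$ if $m>2$. Hence \eqref{avg} holds for the multiples of a profile if and only if $\pi_t$ is the law of $t^2/(2mkX)$.

If $N=2$, every nonzero vector of mean zero is a profile. The same is true for $(N,m)=(3,4)$: three numbers with sum zero satisfy $2\sum d_i^4=(\sum d_i^2)^2$, so $G_4$ is a multiple of $\|w-\bar w\|^4$. Averaging therefore holds in these cases.

\emph{Step 2: a necessary condition.} Assume that averaging holds. Let $E$ be a space of mean-zero vectors which is mapped into itself by $\nabla G_m$. Suppose that the restriction of $G_m$ to $E$ is $C^2$ near a profile $e\in E$, and that its Hessian at $e$ has an eigenvector $f$ with eigenvalue $\kappa\lambda>0$. By homogeneity, $\kappa$ is unchanged when $e$ is rescaled. We claim that
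\be\label{kappa}
\kappa\in\{1,m-1\}.
\ee

Let $S^\ve$ and $w^\ve$ be the two trajectories starting at $e+\ve f$; they remain in $E$. As long as $\alpha(\lambda s)>0$, the linearized gradient flow gives
\[
\frac{S^\ve(s)-S^0(s)}\ve\longrightarrow\alpha(\lambda s)^\kappa f\qquad(\ve\to0).
\]
The gradient flow of a convex function does not increase distances. The quotient is therefore bounded by $\|f\|$, and the convergence extends to those $s$ for which $\alpha(\lambda s)=0$. By \eqref{avg}, $(w^\ve(t)-w^0(t))/\ve$ converges boundedly to $\psi(t)f$, where $\psi(t)$ is the left side of \eqref{id}. The form of $\pi_t$ found in Step~1 shows that $\psi$ is continuous and $\psi(0+)=1$.

On the interval where $\beta(\sqrt\lambda\,t)>0$ we may pass to the limit in \eqref{EL}, in the sense of distributions. This gives
\[
\ddot\psi=\kappa\lambda\,\beta(\sqrt\lambda\,t)^{m-2}\psi .
\]
The function $\beta(\sqrt\lambda\,t)^\mu$ solves this equation when $\mu+2\mu(\mu-1)/m=\kappa$. This quadratic has one positive and one negative root. Since $\psi$ is bounded, $\psi=\beta(\sqrt\lambda\,t)^\mu$ with the positive root. Where $\beta(\sqrt\lambda\,t)=0$, identity \eqref{id} with exponents $(1,1)$ forces $\psi=0$.

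Thus \eqref{id} holds both for $(1,1)$ and for $(\kappa,\mu)$. The two right sides of \eqref{mellin} must then agree as meromorphic functions of $\zeta$. Clearing denominators and comparing poles gives
\[
\begin{array}{ll}
\{k+\frac12,\ k\kappa+1\}=\{k\mu+\frac12,\ k\mu+1\}&\text{if }m<2,\\[1mm]
\{k+\frac12,\ k\kappa\}=\{k\mu,\ k\mu+\frac12\}&\text{if }m>2.
\end{array}
\]
In each case the two numbers on the left differ by $1/2$, which is \eqref{kappa}.

\emph{Step 3: the remaining cases.} Let $N\ge3$, and let $E$ be spanned by
\[
e=(-1,0,\dots,0,1),\qquad f=\Big(1,-\frac2{N-2},\dots,-\frac2{N-2},1\Big).
\]
On $E$ the middle agents coincide, and near $e$ the three groups have distinct wealths. So the restriction of $G_m$ is smooth there. The vector $e$ is a profile with $\lambda=m(N-2+2^{m-1})/N$, and $f$ has Hessian eigenvalue $m(m-1)$. Hence
\[
\kappa=\frac{(m-1)N}{N-2+2^{m-1}}\ne m-1 .
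\]
Moreover $\kappa=1$ only if $N=(2^{m-1}-2)/(m-2)$. This quotient is strictly increasing in $m$ and equals $3$ at $m=4$. So \eqref{kappa} fails if $m<2$, and also if $N=3$ and $m\ne4$.

Finally let $m>2$ and $N\ge4$. Then $G_m$ is $C^2$, and we take for $E$ all vectors of mean zero. For $n\in\{2,3\}$, let $e\in E$ take one value on the first $n$ agents and a value larger by $1$ on the others. This is a profile with $\lambda=m$. The eigenvector $f=(1,-1,0,\dots,0)$ gives $\kappa=(m-1)(1-n/N)\in(0,m-1)$. For at least one of the two values of $n$ we have $\kappa\ne1$, and \eqref{kappa} fails again.
\end{proof}

\section{An explicit comparison}

\subsection{Example 1. Three agents}

Take $w_0=(0,2,13)$, $a=0$, $\nu=1/6$ and $T=\infty$, so that $\theta(t)=3t^2$. The two poorest agents merge at level $s_1=3$, and the third joins them at $s_2=12$. Corollary~\ref{tree} gives
\[
w^*(t)=(5,5,5)+(1-t)_+^2\,(-1,1,0)+(2-t)_+^2\,(-1,-1,2).
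\]
The initial optimal transfers are $u^*(0)=(6,2,-8)$. The initial instantaneous transfers are proportional to $(1,0,-1)$, whatever the gain. The instantaneous rule sees only ranks, and gives nothing to the median agent. The optimal rule subsidizes this agent from the start, because the agent will soon belong to the lower class.

By \eqref{azero}, $J^*=100/27\approx3.70$, while the best instantaneous control costs $7\sqrt{26}/9\approx3.97$.

\subsection{Example 2. A Pareto population}

Let $w_0(p)=(1-1/r)(1-p)^{-1/r}$, the Pareto law with index $r>1$ and mean one, and take $a>0$ and $T=\infty$. Since $w_0'$ is increasing, $\Phi_s$ is convex for $s\le w_0'(0)/2$. For larger $s$ it is first concave and then convex. There is then a single class $(0,p_s)$, and the tangency condition $\Phi_s(p_s)=p_s\Phi_s'(p_s)$ reads
\[
s=\frac{p_sw_0(p_s)-W(p_s)}{p_s^2}.
\]
The optimal policy thus creates a wealth floor, although no floor was imposed. Once $\theta(t)>w_0'(0)/2$, the poorest fraction $p_{\theta(t)}$ of the population has a common wealth. Since $1-p_s\sim((1-1/r)/s)^r$, the fraction above the floor decays like $e^{-art}$. Here $s_*=\infty$, and complete equality is never reached.

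\section{Conclusions}

For deterministic exchanges with a constant coefficient, the Gini control problem of \cite{DPT} needs no approximation. The instantaneous flow already determines which groups of agents are to be levelled, and in which order. Foresight changes the timing and the size of the transfers, according to \eqref{ustar}. On an infinite horizon, the factor lost by the best instantaneous control is at most $\Pi_N\sim(N/96)^{1/6}$, and this bound is sharp.

Our formulas do not cover the individual market risks of the kinetic models in \cite{CPT,DPT}, since independent shocks break up the classes. For symmetric nonconstant exchange coefficients we have obtained only the bounds of Remark~\ref{net}. It would be interesting to know how the feedback given by \eqref{ustar} performs in these two settings.

\end{document}
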